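# Enumerating Sample-Based Explanations up to a Fixed Tolerance Gap in Incremental Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based explainability derives logic-based explanations from the predictions of a blackbox model on a finite sample. One such explanation is easy to find. Listing all of them amounts to monotone dualization, for which only quasi-polynomial algorithms are known in general. This remains so if explanations may fail on a fixed fraction of the sample. This paper shows that a gap between two tolerances removes the obstacle. Fix $0\le\alpha<\beta<1$. For every sample, one can list subset-minimal approximate explanations of error at most $\beta$, in incremental polynomial time, until every explanation of error at most $\alpha$ contains a listed one. For $\alpha=0$ the algorithm is deterministic, and the exponent of its running time is $O(\log(2/\beta))$. For $\alpha>0$ it is randomized, and the list is complete with high probability. The paper also computes lists whose length is within a logarithmic factor of the optimum for slightly shifted tolerances. The complexity of exact dualization is not settled here.

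## 1 Introduction

Logic-based explainable AI (XAI) justifies a prediction with a subset-minimal set of features whose values entail it. Such a set is called an abductive explanation [Ignatiev *et al.*, 2019]. Computing one usually requires a logic encoding of the model. Sample-based XAI avoids the encoding by requiring entailment only on a sample of the model's behavior [Cooper and Amgoud, 2023].

A prediction can have many explanations, and a single one says little about the others. Marques-Silva, Lefebre-Lobaina and Martinez [2025] showed how to compute one sample-based abductive explanation in linear time, and all the contrastive ones in polynomial time. They also showed that listing the abductive ones is the problem of generating the minimal transversals of a hypergraph, also known as monotone dualization. The best general algorithms for that problem take quasi-polynomial time in the size of the input and output [Fredman and Khachiyan, 1996]. The same is true if an explanation may fail on a prescribed fraction of the sample [Boros *et al.*, 2001].

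Both formulations use a sharp threshold. A random sample, however, determines the error of an explanation only approximately. It is therefore natural to use two thresholds: all explanations of error at most $\alpha$ must be accounted for, and no explanation of error above $\beta$ may be reported.

This paper proves that the resulting problem is tractable, with no assumption on the model or the data.

First, for all fixed $\alpha<\beta$, the problem is solved in incremental polynomial time (Theorem 1). For $\alpha=0$ the algorithm is deterministic. Its exponent grows logarithmically in $1/\beta$, so it interpolates between polynomial time for fixed $\beta$ and quasi-polynomial time for exact enumeration. For $\alpha>0$ it is randomized.

Second, tractability does not depend on producing a needlessly long output. For a fixed gap, the running time can be made polynomial in the length of the *shortest* valid list for two intermediate tolerances. The output can then be reduced to nearly minimum length, at a small further loss in tolerance (Theorem 2).

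Third, the guarantees transfer from a random sample to the model, under any data distribution (Corollary 1).

Both theorems hold for arbitrary hypergraphs. To the best of our knowledge, no polynomial bound for this relaxation of dualization was known.

The main idea is to extend a partial explanation at random, giving each feature a probability that decreases exponentially with its usefulness. If the extension has small error on average, it yields a new explanation. If it does not, the same probabilities define a branching rule whose search space is polynomial in the number of explanations already found.

Section 2 fixes the notation. Section 3 defines the problem and states the theorems. Section 4 proves them, and shows that closing the gap would solve exact dualization. Section 5 passes from the sample to the model. Sections 6 and 7 discuss related work and open questions.

## 2 Preliminaries

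**Classification problems.** Let $\mathcal F=\{1,\dots,m\}$ be a set of categorical features, and let $\kappa$ be a classifier on the corresponding feature space $\mathbb F$. We explain an instance $(\mathbf v,c)$ with $c=\kappa(\mathbf v)$. An *abductive explanation* (AXp) is a subset-minimal set $X\subseteq\mathcal F$ such that every point agreeing with $\mathbf v$ on $X$ has prediction $c$. We write $X+i$ for $X\cup\{i\}$.

**Samples.** A sample consists of $n$ points of $\mathbb F$ with their predictions. Repeated points are allowed. Each sample point $\mathbf x$ with $\kappa(\mathbf x)\ne c$ defines an *edge* $\{i: x_i\ne v_i\}$. Let $H$ be the multiset of these edges. The *error* of $X\subseteq \mathcal F$ is

$$\mathrm{err}_H(X)=\frac1n\,\bigl|\{e\in H: e\cap X=\emptyset\}\bigr|. \tag{1}$$

This is the fraction of sample points that agree with $\mathbf v$ on $X$ and have another prediction. The subscript is omitted when clear. The function $\mathrm{err}$ is nonincreasing under inclusion. The *mass* of $H$ is $\mathrm{err}(\emptyset)\le1$.

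The subset-minimal sets of error $0$ are the *sample-based AXps* (sbAXps), that is, the minimal transversals of $H$. Every hypergraph with nonempty edges arises from a sample: take $\mathbf v=(1,\dots,1)$ and, for each edge, the binary point that is zero exactly on that edge.

**Running times.** An enumeration algorithm runs in *incremental polynomial time* if, at every moment up to its termination, the elapsed time is polynomial in the input size and the number of outputs so far. Tolerances are rational, and polynomial factors also account for their encoding length. Randomized algorithms may draw from explicitly given finite distributions. Throughout, $0<\delta\le1/2$ is a failure probability.

**Running example.** The first dataset of [Marques-Silva *et al.*, 2025] has $n=7$, $m=4$, and edges $\{1,2,3,4\}$, $\{1,2,4\}$, $\{1,2\}$ and $\{1,4\}$. Its sbAXps are $\{1\}$ and $\{2,4\}$.

## 3 Sample-Based Explanations with Tolerance

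**Definitions.** A *$\lambda$-AXp* is a subset-minimal set of error at most $\lambda$. Any set of error at most $\lambda$ can be *shrunk* to a $\lambda$-AXp in polynomial time, by trying to delete each of its features in turn.

For $\alpha\le\beta$, an *$(\alpha,\beta)$-cover* is a family of sets such that:

1. every member has error at most $\beta$; and
2. every set of error at most $\alpha$ contains a member.

Let $\mathrm{cov}(\alpha,\beta)$ be the minimum size of such a family. For every $\lambda\in[\alpha,\beta]$, the $\lambda$-AXps form an $(\alpha,\beta)$-cover, so their number is at least $\mathrm{cov}(\alpha,\beta)$.

A cover answers questions about all the $\alpha$-AXps at once. For any nonnegative feature costs, its cheapest member costs no more than any $\alpha$-AXp. A feature that belongs to every member belongs to every $\alpha$-AXp. If some $\alpha$-AXp avoids a given set of sensitive features, then so does some member.

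**Example 1.** In the running example, the $\frac17$-AXps are $\{1\}$, $\{2\}$ and $\{4\}$. The family $\{\{1\},\{2\}\}$ is a $(0,\frac17)$-cover.

**Example 2.** Tolerance can change the number of explanations in either direction. If $H$ consists of $n$ distinct singletons, there is one sbAXp, and there are $\binom n{\lfloor\lambda n\rfloor}$ $\lambda$-AXps. Now let $H$ consist of $n-h$ copies of $\{z\}$ and $h$ disjoint pairs avoiding $z$, with $h/n\le\lambda<1/2$. Then there are $2^h$ sbAXps, and $\{z\}$ is the only $\lambda$-AXp.

**Main results.**

**Theorem 1.** *Let $0\le\alpha<\beta<1$, $\gamma=(\alpha+\beta)/2$ and $r=\beta/(\beta-\alpha)$. There is an algorithm that, given any sample, outputs sets without repetition and satisfies the following.*

1. *Every output is a $\gamma$-AXp or a $\beta$-AXp.*
2. *At any moment at which $j$ sets have been output, the elapsed time is at most*
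$$\mathrm{poly}(n,m,\log\tfrac1\delta)\cdot(m+j+1)^{O(\log(2/\beta))}\cdot\bigl(2r(j+1)\bigr)^{O(r\log(2r))}.$$
3. *The algorithm halts, and with probability at least $1-\delta$ its outputs form an $(\alpha,\beta)$-cover.*

*If $\alpha=0$, the algorithm is deterministic, its outputs always form a $(0,\beta)$-cover, and the time bound is $\mathrm{poly}(n)\cdot(m+j+1)^{O(\log(2/\beta))}$.*

**Theorem 2.** *Let $\alpha\ge0$, $0<\varepsilon\le1/3$ and $K=\mathrm{cov}(\alpha+\varepsilon,\alpha+2\varepsilon)$. Without knowing $K$, and in time*
$$\mathrm{poly}(n,m,\log\tfrac1\delta)\cdot(K/\varepsilon)^{O(\varepsilon^{-1}\log\varepsilon^{-1})},$$
*one can compute with probability at least $1-\delta$:*

1. *an $(\alpha,\alpha+3\varepsilon)$-cover $\mathcal A$; and*
2. *an $(\alpha,\alpha+4\varepsilon)$-cover with at most $(1+\ln|\mathcal A|)\cdot\mathrm{cov}(\alpha+3\varepsilon,\alpha+4\varepsilon)$ members.*

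*For $\alpha=0$ the algorithm is deterministic and always succeeds.*

These bounds refer to approximate explanations. By Example 2, there can be many more or many fewer of those than there are sbAXps.

**Minors.** For disjoint $I,O\subseteq\mathcal F$, the *minor* $H(I,O)$ is obtained by deleting the edges that meet $I$ and removing the features of $O$ from the other edges. Empty edges may result, and they are kept. Errors in a minor use the original denominator $n$. A minor of a minor is again a minor.

**Proposition 1.** *Let $Y$ be a $\lambda$-AXp of $H'=H(I,O)$. Then $Y\cup I$ can be shrunk to a $\lambda$-AXp $Z$ of $H$, and $Z\setminus I=Y$.*

*Proof.* No edge of $H'$ meets $I\cup O$, so by minimality neither does $Y$. Every $Y'\subseteq Y$ satisfies $\mathrm{err}_{H'}(Y')=\mathrm{err}_H(Y'\cup I)$. Taking $Y'=Y$ shows that $Z$ exists. Taking $Y'=Z\setminus I$ gives $\mathrm{err}_{H'}(Z\setminus I)\le\mathrm{err}_H(Z)\le\lambda$. By minimality of $Y$, we get $Z\setminus I=Y$. ∎

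We call $Z$ a *lift* of $Y$. Distinct $\lambda$-AXps of one minor have distinct lifts.

## 4 Algorithms & Complexity Results

Algorithm 1 is the core procedure, and it proves Theorem 2. Algorithm 2 applies it only to minors of small mass, and it proves Theorem 1.

### 4.1 Algorithms

**Setting.** Until the description of Algorithm 2, let $H$ be the given hypergraph or any of its minors, and let $M$ be its mass. Write $\beta=\alpha+3\varepsilon$ and $\gamma=\alpha+3\varepsilon/2$. If $M\le\beta$, then $\{\emptyset\}$ is an $(\alpha,\beta)$-cover. So assume that $M>\beta$.

Algorithm 1 works in rounds and maintains a list $G$ of distinct $\gamma$-AXps. A round either finds a new $\gamma$-AXp or returns a cover. With $g=|G|$, its parameters are

$$R=\frac M\varepsilon,\qquad t=\lceil4R\rceil,\qquad L=2\bigl\lceil\log_2\bigl(2R(g+1)\bigr)\bigr\rceil,\qquad Q=R^{tL}.$$

Since $R>3$, we have

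$$Q=\bigl(R(g+1)\bigr)^{O(R\log R)}. \tag{2}$$

A *state* is a set $X\subseteq\mathcal F$. It is *terminal* if $\mathrm{err}(X)\le\beta$. Its *potential* is

$$D(X)=\max\{\mathrm{err}(X),\,\alpha+2\varepsilon\}-(\alpha+\varepsilon).$$

We always have $\varepsilon\le D(X)\le M$. If $X$ is not terminal, then $D(X)>2\varepsilon$.

**Random extensions.** Let $X$ be a nonterminal state. For $i\notin X$ define

$$p_i=\left(\frac{D(X+i)}{D(X)}\right)^{L}\in(0,1]. \tag{3}$$

Let $Y$ contain each $i\notin X$ independently with probability $p_i$. Thus the features that reduce the error most are the least likely to be chosen. This prevents the random set from concentrating on any one explanation.

**Proposition 2.** *If $\mathrm{err}(S)\le\alpha+2\varepsilon$, then*
$$\Pr[S\subseteq X\cup Y]\le\frac1{2R(g+1)}.$$

*Proof.* Let $d=\mathrm{err}(X)-(\alpha+2\varepsilon)$. Then $d=D(X)-\varepsilon>D(X)/2$. Let $a_i=\mathrm{err}(X)-\mathrm{err}(X+i)$, so that $D(X)-D(X+i)=\min\{a_i,d\}$.

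Every edge that meets $S$ but not $X$ is counted in some $a_i$ with $i\in S\setminus X$. Therefore
$$\sum_{i\in S\setminus X}a_i\ge\mathrm{err}(X)-\mathrm{err}(X\cup S)\ge d,$$
and so $\sum_{i\in S\setminus X}\min\{a_i,d\}\ge d$. It follows that
$$\Pr[S\subseteq X\cup Y]=\prod_{i\in S\setminus X}\Bigl(1-\frac{\min\{a_i,d\}}{D(X)}\Bigr)^{L}\le e^{-Ld/D(X)}\le e^{-L/2}.$$
The choice of $L$ gives the claim. ∎

Let $H_X$ be the multiset of edges disjoint from $X$. For $e\in H_X$ put
$$\mu(e)=\Pr[Y\cap e=\emptyset]=\prod_{i\in e}(1-p_i).$$
The nonterminal state $X$ is *wide* if

$$\mathbb E[\mathrm{err}(X\cup Y)]=\frac1n\sum_{e\in H_X}\mu(e)\le\alpha+\frac\varepsilon2, \tag{4}$$

and it is *narrow* otherwise. This can be tested in polynomial time.

**Wide states yield new explanations.**

**Proposition 3.** *Let $X$ be wide, and let $\mathcal C$ be a family of at most $g$ sets, each of error at most $\alpha+2\varepsilon$. In time $\mathrm{poly}(n,m,g)$ one can find a set of error less than $\alpha+\varepsilon$ that contains no member of $\mathcal C$.*

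*Proof.* Consider the random variable
$$\Phi=\frac{\mathrm{err}(X\cup Y)}{\alpha+\varepsilon}+\bigl|\{S\in\mathcal C:S\subseteq X\cup Y\}\bigr|.$$
By (4), Proposition 2 and $\alpha+\varepsilon\le M$,
$$\mathbb E[\Phi]\le1-\frac{\varepsilon}{2(\alpha+\varepsilon)}+\frac g{2R(g+1)}\le1-\frac1{2R}+\frac g{2R(g+1)}<1.$$

The variable $\Phi$ is a weighted sum of at most $n+g$ terms, each a product of independent indicators. Its conditional expectations are therefore computable in polynomial time. Decide the membership of the features in $Y$ one at a time, never increasing the conditional expectation. The resulting $Y$ has $\Phi<1$, and $X\cup Y$ is the required set. ∎

We use this in two ways. With $\mathcal C=G$, shrinking the resulting set gives a $\gamma$-AXp outside $G$. With $\mathcal C$ a smallest $(\alpha+\varepsilon,\alpha+2\varepsilon)$-cover, the conclusion is impossible. Hence

$$\text{no state is wide once } g\ge\mathrm{cov}(\alpha+\varepsilon,\alpha+2\varepsilon). \tag{5}$$

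**Narrow states permit cheap branching.** Let $X$ be narrow. A feature $i$ that lies in some $e\in H_X$ strictly decreases the potential, so $p_i<1$. For such $i$ and $e$ we have

$$\Pr[Y\cap e=\{i\}]=\mu(e)\frac{p_i}{1-p_i},\qquad p_i^{-t}\ge t\,\frac{1-p_i}{p_i}. \tag{6}$$

The second relation is Bernoulli's inequality.

For $\alpha=0$, we grow a *search tree* from the state $\emptyset$. Terminal and wide states are leaves. At a narrow state $X$, choose $e\in H_X$ with maximum $\mu(e)$, and create the children $X+i$ for $i\in e$. If $e$ is empty, then $X$ is a leaf too.

**Proposition 4.** *Let $\alpha=0$. The search tree has at most $Q$ leaves, and each leaf $X$ satisfies $2^{|X|}\le Q$. If no leaf is wide, then the terminal leaves form a $(0,\beta)$-cover.*

*Proof.* Let $X$ be narrow. There are at most $nM$ edges and (4) fails, so the chosen edge has $\mu(e)>\varepsilon/(2M)=1/(2R)$. The events $Y\cap e=\{i\}$ are disjoint, so (6) gives
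$$\sum_{i\in e}\frac{p_i}{1-p_i}\le\frac1{\mu(e)}<2R,\qquad\text{and hence}\qquad\sum_{i\in e}p_i^t\le\frac{2R}t\le\frac12.$$

Let $W(X)$ be the sum of $2^{|Z|-|X|}$ over the leaves $Z$ of the subtree rooted at $X$. We claim that $W(X)\le(D(X)/\varepsilon)^{tL}$. This holds at a leaf, because $D(X)\ge\varepsilon$. At an internal node, induction and (3) give
$$W(X)=2\sum_{i\in e}W(X+i)\le2\Bigl(\frac{D(X)}\varepsilon\Bigr)^{tL}\sum_{i\in e}p_i^t\le\Bigl(\frac{D(X)}\varepsilon\Bigr)^{tL}.$$
Thus $W(\emptyset)\le Q$, which proves both bounds.

Now let $T$ have error $0$. If a narrow node $X$ is contained in $T$, then $T$ meets its chosen edge, so some child of $X$ is contained in $T$. Descending from the root, we reach a terminal or wide leaf contained in $T$. ∎

**Example 3.** In the running example let $\alpha=0$ and $\varepsilon=1/14$. Then $D(\emptyset)=7/14$. At the root, $p_1=p_2=p_4=7^{-L}$ and $p_3=(5/7)^L$. The root is narrow, and the edge $\{1,2\}$ maximizes $\mu$. Its children $\{1\}$ and $\{2\}$ are terminal, and they form the cover of Example 1.

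For $\alpha>0$, a set of error at most $\alpha$ may miss the chosen edge. We therefore replace the tree with a *random walk*, which starts at $\emptyset$ and stops at any terminal or wide state. At a narrow state $X$, it moves to $X+i$ with probability

$$q_i=\frac1{nM}\sum_{e\in H_X}\Pr[Y\cap e=\{i\}]. \tag{7}$$

These probabilities sum to at most $1$. With the remaining probability, the walk is abandoned.

**Proposition 5.** *Let $\mathrm{err}(T)\le\alpha$. With probability at least $1/(2Q)$, the walk stops at a terminal or wide state $Z\subseteq T$ with $2^{|Z|}\le2Q$.*

*Proof.* Let $X\subseteq T$ be narrow. The edges disjoint from $T$ contribute at most $\alpha$ to the left side of (4). Since (4) fails, the other edges of $H_X$ contribute more than $\varepsilon/2$. Each of them contains a feature of $T\setminus X$. By (6) and (7),

$$\sum_{i\in T\setminus X}q_i\,p_i^{-t}\ \ge\ \frac t{nM}\sum_{i\in T\setminus X}\ \sum_{e\in H_X:\,i\in e}\mu(e)\ >\ \frac{t\varepsilon}{2M}\ \ge\ 2. \tag{8}$$

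For a walk started at $X\subseteq T$, award $2^{|X|-|Z|}$ if it stops at a terminal or wide state $Z\subseteq T$, and award $0$ otherwise. Let $V(X)$ be the expected award. We prove that $V(X)\ge(\varepsilon/D(X))^{tL}$, by induction on $|T\setminus X|$.

If $X$ is terminal or wide, then $V(X)=1$ and the claim holds. If $X$ is narrow, then induction, (3) and (8) give
$$V(X)=\frac12\sum_{i\in T\setminus X}q_iV(X+i)\ge\frac12\Bigl(\frac\varepsilon{D(X)}\Bigr)^{tL}\sum_{i\in T\setminus X}q_i\,p_i^{-t}\ge\Bigl(\frac\varepsilon{D(X)}\Bigr)^{tL}.$$

In particular, $V(\emptyset)\ge1/Q$. Outcomes with $2^{|Z|}>2Q$ contribute at most $1/(2Q)$ to this expectation. Every award is at most $1$, so the other successful outcomes have probability at least $1/(2Q)$. ∎

**Computing a cover.** Algorithm 1 combines these steps. The $u$-th round of the whole computation is assigned the failure probability $\delta_u=\delta/(2u^2)$.

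---

**Algorithm 1** $\mathsf{Core}(H)$

1. If $M\le\beta$, return $\{\emptyset\}$. Otherwise set $G\leftarrow\emptyset$.
2. Start a round, and compute $L$ and $Q$ from $g=|G|$.
3. If $\alpha=0$, build the search tree. If $\alpha>0$, run $\lceil2Q(m+\ln(1/\delta_u))\rceil$ independent walks.
4. If a wide state was met, apply Proposition 3 with $\mathcal C=G$. Shrink the resulting set to a $\gamma$-AXp, add it to $G$, and go to step 2.
5. Otherwise, return the terminal states $Z$ that were met and satisfy $2^{|Z|}\le2Q$.

---

**Proposition 6.** *Algorithm 1 has the following properties.*

1. *The members of $G$ are distinct $\gamma$-AXps of $H$, and $|G|\le\mathrm{cov}(\alpha+\varepsilon,\alpha+2\varepsilon)$ throughout.*
2. *A round takes time $\mathrm{poly}(n,m,\log(1/\delta_u))\cdot(R(g+1))^{O(R\log R)}$.*
3. *Every returned set has error at most $\beta$.*
4. *The probability that round $u$ returns a family that is not an $(\alpha,\beta)$-cover is at most $\delta_u$. It is zero if $\alpha=0$.*

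*Proof.* Item 1 follows from Proposition 3 and (5). Item 2 follows from (2) and Proposition 4, since every branch and every walk has at most $m$ steps. Item 3 holds because the returned sets are terminal.

For $\alpha=0$, item 4 is part of Proposition 4. Let $\alpha>0$, and fix $T$ with $\mathrm{err}(T)\le\alpha$. By Proposition 5, the probability that no walk stops at a terminal or wide $Z\subseteq T$ with $2^{|Z|}\le2Q$ is at most $e^{-m}\delta_u$. There are at most $2^m$ sets $T$. So, except with probability $\delta_u$, either a wide state is met or every $T$ contains a returned set. ∎

*Proof of Theorem 2.* Run Algorithm 1 on the given hypergraph, and let $\mathcal A$ be the returned family. If $M\le\alpha+3\varepsilon$, then $\{\emptyset\}$ satisfies both claims. Otherwise $R\le1/\varepsilon$, there are at most $K+1$ rounds, and $g\le K$ in each of them. Since $\sum_u\delta_u<\delta$, Proposition 6 gives the first claim.

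For the second claim, note that each member of $\mathcal A$ has at most $2Q$ subsets. So we can list, within the time bound, all subsets of members of $\mathcal A$ that have error at most $\alpha+4\varepsilon$. Call them *candidates*, and let a candidate *represent* the members of $\mathcal A$ that contain it.

Every member of $\mathcal A$ has error at most $\alpha+3\varepsilon$. It therefore contains a member of a fixed smallest $(\alpha+3\varepsilon,\alpha+4\varepsilon)$-cover. Hence at most $\mathrm{cov}(\alpha+3\varepsilon,\alpha+4\varepsilon)$ candidates suffice to represent all of $\mathcal A$. The greedy set-covering algorithm finds a representing family at most $1+\ln|\mathcal A|$ times as large [Chvátal, 1979]. Every set of error at most $\alpha$ contains a member of $\mathcal A$, and so it contains a chosen candidate. ∎

**Reducing the exponent.** The exponent of Algorithm 1 depends on the ratio $M/\varepsilon$. Algorithm 2 first decomposes the problem into minors of mass at most $8\beta$. The decomposition adapts divide-and-conquer methods for exact dualization [Elbassioni, 2008].

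Set $\varepsilon=(\beta-\alpha)/3$, so that $\gamma=(\alpha+\beta)/2$. To *report* a $\gamma$-AXp or a $\beta$-AXp of a minor means to lift it to the original hypergraph by Proposition 1, and to output the lift unless it has been output before.

---

**Algorithm 2** $\mathsf{Cover}(H)$, for a minor $H$ of mass $M$

1. If $M\le8\beta$, set $\mathcal A\leftarrow\mathsf{Core}(H)$, reporting each set as soon as it is added to $G$. Then go to step 6.
2. Let $B$ be the set of features that lie in at least a quarter of the edges. Set
$$\mathcal A\leftarrow\{Z+i:\ i\in B,\ Z\in\mathsf{Cover}(H(\{i\},\emptyset))\}.$$
3. Set $H'\leftarrow H(\emptyset,B)$. If the empty edges of $H'$ have mass greater than $\alpha$, go to step 6.
4. Let $P$ be the shortest prefix $\{1,\dots,h\}$ such that the edges of $H'$ contained in $P$ have mass at least $M/4$. Set $H''\leftarrow H'(\mathcal F\setminus P,\emptyset)$.
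5. For each $X\in\mathsf{Cover}(H'')$ and each $Z\in\mathsf{Cover}(H'(X,\emptyset))$, add $X\cup Z$ to $\mathcal A$.
6. Shrink each member of $\mathcal A$ to a $\beta$-AXp of $H$, and remove duplicates. Report these sets and return them.

---

*Proof of Theorem 1.* Run Algorithm 2 on the given hypergraph.

*Validity.* By induction and Proposition 6, each set placed in $\mathcal A$ has error at most $\beta$ in $H$. This holds whatever the random choices. So step 6 is well defined, and item 1 follows from Proposition 1.

*Completeness.* With probability at least $1-\delta$, and always if $\alpha=0$, every call of $\mathsf{Core}$ returns an $(\alpha,\beta)$-cover. Assume this. We show by induction that every call of $\mathsf{Cover}$ does too. Let $M>8\beta$ and $\mathrm{err}_H(T)\le\alpha$.

Suppose first that $T$ contains some $i\in B$. Then $T$ has error at most $\alpha$ in $H(\{i\},\emptyset)$. So it contains one of the sets $Z+i$ from step 2.

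Suppose instead that $T\cap B=\emptyset$. Then $\mathrm{err}_{H'}(T)\le\alpha$, so step 3 does not jump to step 6. The edges of $H''$ are among those of $H'$, so $T$ contains some $X\in\mathsf{Cover}(H'')$. Likewise, $T$ contains some $Z\in\mathsf{Cover}(H'(X,\emptyset))$. Thus it contains $X\cup Z$.

Shrinking preserves containment in $T$. The sets returned by the outermost call are output, so the outputs form a cover.

*Depth.* Every recursive call is made on a minor of mass at most $7M/8$:

- In step 2, the mass is at most $3M/4$.
- In step 4, the empty edges of $H'$ have mass at most $\alpha<M/8$, and each feature lies in edges of mass less than $M/4$. So the mass of $H''$ lies in $[M/4,M/2)$.
- In step 5, $X$ has error at most $\beta<M/8$ in $H''$. It therefore meets edges of mass more than $M/8$, and $H'(X,\emptyset)$ has mass less than $7M/8$.

The recursion thus has depth $O(\log(2/\beta))$.

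*Time.* Consider a moment at which $j$ sets have been output. Distinct members of a list have distinct lifts. So every list returned by $\mathsf{Cover}$ so far has at most $j$ members, and so does every list $G$ used in a round so far.

Each call has therefore made at most $m+1+j$ recursive calls. The total number of calls is $(m+j+1)^{O(\log(2/\beta))}$. A call with $M>8\beta$ has handled at most $(m+j)j$ sets, in polynomial time each.

A call with $M\le8\beta$ has run at most $j+1$ rounds of Algorithm 1, with $R\le8\beta/\varepsilon=24r$. By Proposition 6, each round takes time
$$\mathrm{poly}(n,m,\log(1/\delta_u))\cdot(2r(j+1))^{O(r\log(2r))}.$$
The same bound applies to step 6 of that call. The index $u$ is at most the total number of rounds, so the factor $\mathrm{poly}(\log u)$ is absorbed. This proves item 2.

Since $j\le2^m$, the algorithm halts, which completes item 3. For $\alpha=0$ we have $r=1$, and no randomness is used. ∎

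### 4.2 Complexity Results

Two features of Theorem 1 are tied to exact dualization: the gap between the tolerances, and the growth of the exponent.

**Closing the gap.** The following padding argument is included for completeness.

**Proposition 7.** *Fix a rational $\lambda\in(0,1)$. If the $\lambda$-AXps of every sample can be listed in time polynomial in the input and output, then so can the minimal transversals of every hypergraph.*

*Proof.* Take a hypergraph with $h\ge1$ edges, all nonempty, and add a new feature $z$. Choose $n=O(h)$ such that $a=\lfloor\lambda n\rfloor$ satisfies $h\le a\le n-h$. Form a sample with one point for each original edge, $a$ points with edge $\{z\}$, and $n-a-h$ copies of $\mathbf v$.

A set containing $z$ misses at most $h\le a$ edges, so its error is at most $\lambda$. A set avoiding $z$ already misses $a$ edges, so its error is at most $\lambda$ exactly when it meets every original edge. The $\lambda$-AXps are therefore $\{z\}$ and the minimal transversals of the original hypergraph. ∎

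**Letting the tolerance vanish.** Take $\alpha=0$ and $\beta=1/(2n)$. The $\gamma$-AXps and the $\beta$-AXps are then exactly the sbAXps, and a cover must contain all of them. Theorem 1 lists them in incremental time $\mathrm{poly}(n)\cdot(m+j+1)^{O(\log(2n))}$.

This recovers quasi-polynomial enumeration, though not the slightly smaller exponent of [Fredman and Khachiyan, 1996]. It also shows that a bound polynomial in $n$, $m$, $j$ and $1/\beta$ together would put exact dualization in incremental polynomial time.

**Summary.** Table 1 compares the variants.

| Task | Incremental time | Source |
|---|---|---|
| All sbAXps | quasi-polynomial | [Fredman and Khachiyan, 1996] |
| All $\lambda$-AXps | quasi-polynomial | [Boros *et al.*, 2001] |
| $(0,\beta)$-cover | $\mathrm{poly}(n)\,(m+j+1)^{O(\log(2/\beta))}$, deterministic | Theorem 1 |
| $(\alpha,\beta)$-cover, fixed $\alpha<\beta$ | polynomial, randomized | Theorem 1 |

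Table 1: Enumeration bounds for arbitrary samples.

## 5 From the Sample to the Model

Let $\mathcal D$ be any distribution on $\mathbb F$, and fix the instance independently of the sample. Define
$$\mathrm{err}_{\mathcal D}(X)=\Pr_{\mathbf x\sim\mathcal D}\bigl[\mathbf x\text{ agrees with }\mathbf v\text{ on }X\text{ and }\kappa(\mathbf x)\ne c\bigr].$$
Every AXp of the model has $\mathrm{err}_{\mathcal D}=0$.

**Corollary 1.** *Fix $0\le\alpha<\beta<1$, and let $K_{\mathcal D}$ be the number of subset-minimal sets with $\mathrm{err}_{\mathcal D}\le(\alpha+\beta)/2$. From $O((m+\log(1/\delta))/(\beta-\alpha)^2)$ independent labeled points drawn from $\mathcal D$, one can compute a list such that, with probability at least $1-\delta$:*

1. *every listed set has $\mathrm{err}_{\mathcal D}\le\beta$;*
2. *every set with $\mathrm{err}_{\mathcal D}\le\alpha$, and in particular every AXp of the model, contains a listed set; and*
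3. *the running time is polynomial in $m$, $\log(1/\delta)$ and $K_{\mathcal D}$.*

*Proof.* Let $\xi=(\beta-\alpha)/11$ and $n=\lceil(m+\ln(4/\delta))/(2\xi^2)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\mathrm{err}(X)-\mathrm{err}_{\mathcal D}(X)|\le\xi$ for all $X$. Assume this. Apply the first part of Theorem 2 with lower tolerance $\alpha+\xi$, with $\varepsilon=3\xi$, and with failure probability $\delta/2$.

The listed sets have sample error at most $\alpha+10\xi$, which gives item 1. A set with $\mathrm{err}_{\mathcal D}\le\alpha$ has sample error at most $\alpha+\xi$, which gives item 2.

For item 3, note that $(\alpha+\beta)/2=\alpha+5.5\xi$. The sets counted by $K_{\mathcal D}$ have sample error at most $\alpha+7\xi$. Every set of sample error at most $\alpha+4\xi$ has $\mathrm{err}_{\mathcal D}\le\alpha+5\xi$, and so it contains one of them. Hence $\mathrm{cov}(\alpha+4\xi,\alpha+7\xi)\le K_{\mathcal D}$, and Theorem 2 gives the bound. ∎

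The error used here is a joint probability. Anchors and probabilistic explanations use a conditional one [Ribeiro *et al.*, 2018; Wäldchen *et al.*, 2021]. The two are related through coverage. Suppose that a random point agrees with $\mathbf v$ on some AXp with probability at least $\rho$. The same is then true of any listed subset of that AXp, so the conditional error of that subset is at most $\beta/\rho$.

## 6 Related Work

Sample-based explanations originate with [Cooper and Amgoud, 2023]. The connection with dualization that this paper starts from is developed in [Marques-Silva *et al.*, 2025]. Statistical guarantees for a single model-agnostic explanation are given in [Blanc *et al.*, 2021; Koriche *et al.*, 2024]. Those works do not address enumeration.

Polynomial algorithms for exact dualization are known for restricted classes of hypergraphs, such as those of bounded rank or bounded degeneracy [Eiter *et al.*, 2003]. The widely used MMCS algorithm was recently shown not to be output-polynomial [Hörmann and Schirneck, 2026]. The closest earlier result is that of [Boros *et al.*, 2001], who generate minimal partial transversals, which are our $\lambda$-AXps, in incremental quasi-polynomial time. These sets also appear as minimal infrequent itemsets [Boros *et al.*, 2003], and as approximate hitting sets in rough set theory [Vinterbo and Øhrn, 2000]. Sampling with an error tolerance was studied for functional dependencies by [Kivinen and Mannila, 1995]. A different kind of approximate enumeration relaxes a bound on the weight of the solutions [Kobayashi *et al.*, 2020].

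Several ingredients of the proofs have precedents. The alternative between a successful random assignment and a good branching choice goes back to [Fredman and Khachiyan, 1996]. Bounding a search tree by the decrease of a measure is standard [Kullmann, 1999]. Proposition 2 is a spread condition in the spirit of [Talagrand, 2010]. Algorithm 2 adapts the type of decomposition used in [Elbassioni, 2008]. What is new, to the best of our knowledge, is the choice of probabilities (3) and their use in both cases of the alternative. This is what makes the exponent independent of the size of the instance.

## 7 Conclusions & Research Directions

Exact enumeration of sample-based abductive explanations is equivalent to monotone dualization. This paper proves that, with any fixed gap between the errors that must be accounted for and the errors that may be reported, enumeration takes incremental polynomial time on every sample. The algorithm is deterministic when the lower tolerance is zero, and randomized otherwise. The results also give nearly shortest lists up to a shift in tolerance, and they transfer to the model under any data distribution.

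The results are theoretical. The exponents have not been optimized, and no experiments are reported. Three questions remain open:

1. Can the case $\alpha>0$ be derandomized?
2. Can the dependence on the tolerances be moved from the exponent to a multiplicative factor?
3. For fixed $\beta$, can a $(0,\beta)$-cover be computed in time polynomial in the input size and the number of exact sbAXps?
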